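# On the undecidability of balance under minimization procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization with a quadratic measure of imbalance is known to balance every population of patients. We show that for two other procedures no general criterion of balance can exist. Fix a coin bias $p\in(1/2,1)$, and take either hierarchical balancing with a common limit or Pocock and Simon's range method with weights $2^{-i}$. For some distributions of seven categorical factors, the marginal imbalances are bounded in probability and all allocation proportions tend to $1/2$. For others, the imbalances grow linearly and an allocation proportion oscillates forever, almost surely. We prove that no algorithm separates the two cases. The distributions used have dependent factors, empty cells and an unbounded number of levels. In contrast, both procedures always achieve balance when the factors are independent.

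**Keywords:** Covariate-Adaptive designs; downcrossing; hierarchical randomization; minimization methods; positive recurrence; undecidability.

## 1. Introduction

Most sequential procedures for balancing a clinical trial rest on the idea behind Efron's biased coin [9]: the next assignment should favour the treatment that has fallen behind. With several prognostic factors, a treatment can be behind on one factor and ahead on another, and the minimization methods of Taves [30] and Pocock and Simon [24] must settle this conflict. The variance method adds the squared marginal imbalances, whereas the range method adds their absolute values (see [7] for current practice). Hierarchical procedures [4, 15, 28] inspect the imbalances in order of importance and act on the first one that has reached a limit.

Baldi Antognini and Zagoraiou [2] sought a single criterion for the almost sure convergence of such rules, including discontinuous ones that had been studied only by simulation. Building on the downcrossings of Hill, Lane and Sudderth [16], they argued that an allocation function decreasing in every allocation proportion drives these proportions to its fixed point. They inferred that minimization and several of its extensions are asymptotically balanced.

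For quadratic measures this conclusion holds in a strong form. Extending Hu and Hu [19], Hu and Zhang [18] proved that the marginal imbalances are positive recurrent. Much less is known for the other rules. In particular, Kojima [20] recently developed inference under the range method from assumed limit conditions, noting that the quadratic theory does not apply and leaving stability open.

We prove that the desired criterion does not exist. For the biased-coin hierarchical rule with a common limit, no algorithm can read the joint distribution of seven factors and distinguish bounded imbalance from almost sure linear imbalance. The same holds for the range method with seven suitably weighted factors, or with 127 equally weighted ones. Every notion of balance lying between the two extremes is therefore undecidable. The distributions we construct have empty cells and many levels. Dependence among the factors is essential, since for independent factors we prove positive recurrence for a class of decreasing rules containing both procedures.

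The closest results come from other fields. Gamarnik [12] and Gamarnik and Katz [13] proved that stability is undecidable for constrained walks and priority queueing networks, using deterministic dynamics. Recent undecidability theorems concern Hawkes processes [1] and homogeneous polynomial vector fields [26]. Smale [29] showed that smooth competitive systems can have arbitrary dynamics. In our problem the rule is given in advance, treats the two arms symmetrically and is random at every step. Only the distribution of the patients can be chosen. The main new step is to show that this choice suffices to make the imbalances follow a general class of discontinuous differential equations.

Section 2 fixes the notation and Section 3 treats independent factors. Section 4 presents the undecidability theorem and its ingredients, and Section 5 relates it to downcrossings. The longer proofs are in the Appendix.

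## 2. Notation

Patients arrive one at a time and receive treatment $A$ ($\delta_n=1$) or $B$ ($\delta_n=0$). Their profiles $Z_n$ are i.i.d. vectors of $I$ factors, each with finitely many levels. A *population* is the law of $Z_n$, that is, a finite set of strata $z=(z_1,\dots,z_I)$ with probabilities $q(z)>0$. It is *rational* if every $q(z)$ is rational. Combinations of levels that are not strata are *empty cells*.

After $n$ patients, let $D_n(z)$ be the number assigned to $A$ minus the number assigned to $B$ in stratum $z$. Let $D_n(i,l)$ be the same difference at level $l$ of factor $i$. The corresponding proportions assigned to $A$ are $\pi_n(z)$ and $\pi_n(i,l)$. We write $\Delta_n=(D_n(i,l))_{i,l}=\mathbf A D_n$, where $\mathbf A$ is the incidence matrix of levels and strata. Throughout, $\|\cdot\|$ is the maximum norm, and $c,C$ are positive constants that may change from line to line.

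Given the history $\Im_n$, we consider rules of the form
$$\Pr(\delta_{n+1}=1\mid\Im_n,Z_{n+1}=z)=\varphi\big(D_n(1,z_1),\dots,D_n(I,z_I)\big),\tag{2.1}$$
where $\varphi:\mathbb Z^I\to(0,1)$ is non-increasing in each argument and $\varphi(-d)=1-\varphi(d)$.

**Example 2.1.** The *hierarchical rule* has an integer limit $b\ge1$ and a bias $p\in(1/2,1)$. Let $i$ be the first index with $|d_i|\ge b$. Then $\varphi(d)=p$ if $d_i<0$, and $\varphi(d)=1-p$ if $d_i>0$. If there is no such index, $\varphi(d)=1/2$.

**Example 2.2.** The *range method* with weights $w_i>0$ chooses with probability $p$ the assignment that gives the smaller value of $\sum_iw_i|d_i\pm1|$. Thus $\varphi(d)$ equals $p$, $1/2$ or $1-p$ according as $\sum_iw_i\operatorname{sgn}d_i$ is negative, zero or positive. For $w_i=2^{-i}$, this is the hierarchical rule with $b=1$.

Under (2.1), $\Delta_n$ is an irreducible Markov chain on the lattice generated by the columns of $\mathbf A$.

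**Definition 2.1.** A rule is *stable* on a population if $\Delta_n$ is positive recurrent. It is *divergent* if there is a level $(i,l)$ such that, almost surely,
$$\liminf_n\frac{\|\Delta_n\|}{n}>0\qquad\text{and}\qquad\liminf_n\pi_n(i,l)<\frac12<\limsup_n\pi_n(i,l).$$

**Lemma 2.1.** *If the rule is stable, then $\Delta_n=O_P(1)$ and $\pi_n(z)\to1/2$ a.s. for every stratum $z$.*

**Proof.** Let $\mu$ be the invariant law. Since $\Delta_0=0$, we have $\Pr(\Delta_n=\Delta)\le\mu(\Delta)/\mu(0)$, which gives tightness. By uniqueness, $\mu$ is symmetric about $0$. The conditional mean increment of $D_n(z)$ is a bounded odd function of $\Delta_n$. Hence $D_n(z)/n\to0$ a.s., by the ergodic theorem and the martingale strong law. ∎

We use Foster's criterion in the following form [10]. The chain is positive recurrent if there are a function $\Psi\ge0$, a constant $c>0$ and positive integers $n(\Delta)$ such that $E_\Delta\Psi(\Delta_{n(\Delta)})\le\Psi(\Delta)-c\,n(\Delta)$ outside a finite set.

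## 3. Minimization with independent factors

When the factors are independent, monotonicity is essentially enough for a rule that ignores differences between large imbalances.

**Theorem 3.1.** *Let the factors be independent. Suppose that, for some integer $b\ge1$, the value $\varphi(d)$ in (2.1) is unchanged when each $d_i$ is truncated to $[-b,b]$. Suppose also that $\varphi(be_i)<1/2$ for every coordinate vector $e_i$. Then the rule is stable.*

**Proof.** See Appendix A.1. ∎

**Example 3.1.** Theorem 3.1 covers the hierarchical rule, even with a different limit for each factor. It also covers the range method with any positive weights. The overall imbalance may be included in either rule as a factor with a single level.

## 4. Minimization with dependent factors

A *two-counter machine* is a finite program that increments, decrements and tests two counters, both initially zero. It may accept, reject or run forever. The accepting and the rejecting machines are recursively inseparable: no algorithm that halts on every machine answers correctly on both classes [23, 25].

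**Theorem 4.1.** *Fix $b\ge1$ and $p\in(1/2,1)$. There is an algorithm that turns each two-counter machine $\mathcal M$ into a rational population with seven factors, empty cells being allowed, on which the hierarchical rule is*

(i) *stable if $\mathcal M$ rejects;*

(ii) *divergent if $\mathcal M$ accepts.*

**Proof.** See Appendix A.5. ∎

**Corollary 4.1.** *Fix $p\in(1/2,1)$ and one of the following procedures:*

- *the hierarchical rule with seven factors and limit $b$;*
- *the range method with seven factors and weights $2^{-i}$;*
- *the range method with 127 factors and equal weights.*

*No algorithm that halts on every rational population answers "yes" whenever the rule is stable and "no" whenever it is divergent. In particular, each of the following properties is undecidable: $\Delta_n=O_P(1)$; $\Delta_n=o_P(n)$; all the $\pi_n(z)$ converge a.s.; all the $\pi_n(z)$ converge a.s. to $1/2$.*

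**Proof.** For the first two procedures, such an algorithm would separate the rejecting from the accepting machines, by Theorem 4.1 and Example 2.2. For the third, repeat factor $i$ exactly $2^{7-i}$ times. Each listed property holds in the stable case by Lemma 2.1, and fails in the divergent case. ∎

**Remark 4.1.** Simulation does not avoid this obstruction. Suppose that an algorithm using fair coin tosses halts a.s. on every rational population, and is right with probability at least $2/3$ in both cases. Enumerate its halting runs until their total probability exceeds $0.9$, and return the answer with the larger mass. This deterministic algorithm contradicts Corollary 4.1.

### 4.1. Relay systems

Let $\operatorname{Sgn}t=\{\operatorname{sgn}t\}$ for $t\ne0$, and $\operatorname{Sgn}0=[-1,1]$.

**Definition 4.1.** A *median function* on $\mathbb R^d$ is built from the coordinates by taking rational linear combinations and medians of three terms. A *relay system* is an inclusion
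$$\dot X\in\sum_{g=1}^{G}v_g\operatorname{Sgn}f_g(X),\tag{4.1}$$
where the vectors $v_g\in\mathbb Q^d$ span $\mathbb R^d$ and the $f_g$ are median functions whose only common zero is the origin. A *solution* is a Lipschitz path satisfying (4.1) almost everywhere.

A median function is Lipschitz and satisfies $f(\rho X)=\rho f(X)$ for every real $\rho$. Hence, for $\rho\neq0$, the path $\rho X(t/|\rho|)$ is a solution whenever $X(t)$ is. Uniform limits of solutions are solutions [11].

The next theorem says that, after an initial transient, the marginal imbalances of a suitable population follow any given relay system.

**Theorem 4.2.** *Fix $b\ge1$ and $p\in(1/2,1)$. From a relay system one can compute a rational population with seven factors for which, under the hierarchical rule, there are a map $\Gamma:\mathbb R^d\to\operatorname{range}\mathbf A$ and constants $a,C_0,C_1>0$ with the following properties.*

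(i) *The components of $\Gamma$ are median functions and include a positive multiple of each $f_g$. In particular, $c\|X\|\le\|\Gamma(X)\|\le C\|X\|$.*

(ii) *Given $T,\varepsilon>0$, the following holds for all sufficiently large $N$. Let $\|X_0\|\le T$, start the chain at any state with $\|\Delta_0\|\le TN$, and put $\sigma=\|\Delta_0/N-\Gamma(X_0)\|$. Then, with probability at least $1-C_1N^{-1/4}$, some solution $X$ satisfies $\|X(0)-X_0\|\le C_1\sigma+\varepsilon$ and*
$$\sup_{0\le t\le T}\big\|N^{-1}\Delta_{\lfloor N(C_0\sigma+at)\rfloor}-\Gamma(X(t))\big\|\le\varepsilon .$$

**Proof.** See Appendix A.2. ∎

### 4.2. Computing with relay systems

Random assignments can take the chain to any state. It is therefore not enough to simulate $\mathcal M$ from a correct initial configuration, and all other configurations must be controlled as well.

Let $\Xi=[-5,5]^8$. Call $F:\Xi\to[0,1]^8$ *piecewise affine* if it is given by formulas built from the coordinates and rational constants by rational linear combinations, maxima and minima. For such a map, set
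$$\kappa(\xi)=\frac{4+2F_1(\xi)}5\in\Big[\frac45,\frac65\Big],\qquad\Phi(\xi)=\frac{6F(\xi)}{5\kappa(\xi)} .$$
The map $\Phi$ will perform one step of a computation, during which the imbalances are multiplied by $\kappa$. An *$\varepsilon$-orbit* is a sequence in $\Xi$ with $\|\xi_{k+1}-\Phi(\xi_k)\|<\varepsilon$.

**Lemma 4.1.** *From $\mathcal M$ one can compute a piecewise affine $F$ and a point $\xi^*\in\Xi$ with the following properties.*

(i) *If $\mathcal M$ rejects, there is $k_0$ such that $\kappa(\Phi^k(\xi))=4/5$ for all $\xi\in\Xi$ and $k\ge k_0$.*

(ii) *If $\mathcal M$ accepts, there is $\varepsilon\in(0,1/40)$ such that, along every $\varepsilon$-orbit, $\kappa(\xi_k)<6/5$ implies $\kappa(\xi_j)\le0.85$ for all $j>k$. If moreover $\xi_0=\xi^*$, then $\kappa(\xi_k)=6/5$ for all $k$.*

**Proof.** See Appendix A.3. ∎

**Lemma 4.2.** *From a piecewise affine $F$ one can compute a relay system in $X=(u,v,x,y)\in\mathbb R^{1+1+8+8}$, with $v$ among its functions $f_g$, for which the points $\Sigma(\xi)=(0,1,F(\xi),\xi)$, $\xi\in\Xi$, have the following properties.*

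(i) *Every solution reaches a point $\rho\Sigma(\xi)$, with $\rho\in\mathbb R$, within time $C\|X(0)\|$.*

(ii) *Every solution starting at $\Sigma(\xi)$ reaches $-\kappa(\xi)\Sigma(\Phi(\xi))$ before time $3$.*

(iii) *For each $\varepsilon>0$ there is $\delta>0$ such that, for all $\xi$, every solution starting within $\delta$ of $\Sigma(\xi)$ reaches before time $3$ a point $\rho'\Sigma(\xi')$ with $|\rho'+\kappa(\xi)|<\varepsilon$ and $\|\xi'-\Phi(\xi)\|<\varepsilon$. Until then, $|u|+|v|\ge1/10$.*

**Proof.** See Appendix A.4. ∎

## 5. Downcrossings and decreasing allocation rules

Given the stratum sizes, every rule (2.1) is non-increasing in each $\pi_n(z)$, and it equals $1/2$ when all these proportions equal $1/2$. These are the two properties that are checked for minimization in Section 6.1 of [2]. Theorem 4.1 shows that they do not imply convergence.

The reason is that a fixed point of a componentwise decreasing map need not be a vectorial downcrossing. A downcrossing requires that no stratum be pushed away from its target, whatever the state of the other strata. Minimization does not have this property, since it often worsens one imbalance in order to repair another. Convergence therefore needs additional structure. A quadratic measure provides it [18], and so does independence in Theorem 3.1. For the procedures of Corollary 4.1, no decidable condition on the population is both necessary and sufficient.

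Our populations are artificial, and we do not claim that divergence is common in actual trials. We leave open the deterministic case $p=1$, and whether balance remains undecidable when empty cells are excluded.

## Appendix

### A.1. Proof of Theorem 3.1

Let $q_{il}>0$ be the probabilities of the levels and $m$ the largest number of levels of a factor. In a given state, let $D$ be the overall imbalance, let $y_{il}=D(i,l)/q_{il}$, and put $u(z)=1-2\varphi(D(1,z_1),\dots,D(I,z_I))$. Define $V=\sum_{i,l}q_{il}(y_{il}-D)^2$.

An assignment with sign $\pm$ in stratum $z$ changes $V$ by $\pm2\sum_i(y_{iz_i}-D)+O(1)$, and the mean of this sign is $-u(z)$. Let $Z^i$ be $Z$ with its $i$th coordinate replaced by an independent copy $Z_i'$. Since $Ey_{iZ_i}=D$ and the factors are independent, the mean increment of $V$ is
$$-\sum_iE\big[(y_{iZ_i}-y_{iZ_i'})(u(Z)-u(Z^i))\big]+O(1).\tag{A.1}$$

Suppose that $u(z)>u(z')$ for two profiles differing only in $z_i=l$ and $z_i'=l'$. We then call both levels *pivotal*. In that case $D(i,l)>-b$ and $D(i,l')<b$, so
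$$y_{il}-y_{il'}\ge\max\{|D(i,l)|,|D(i,l')|\}-C.$$
Since $\varphi$ takes finitely many values, (A.1) is at most $C-c\Pi$. Here $\Pi$ is the largest absolute imbalance of a pivotal level, or $0$ if there is none.

Suppose that $D\ge mb$. Each factor has a level with imbalance at least $D/m$. At the profile $z^*$ formed by these levels, $u$ takes its largest possible value $u_{\max}>0$. If $u$ is constant, the mean increment of $D^2$ is $1-2Du_{\max}$. Otherwise, changing the coordinates of $z^*$ one at a time shows that $\Pi\ge D/m$. The case $D\le-mb$ is symmetric, and the mean increment of $D^2$ never exceeds $1+2|D|$. Thus, for a small $\epsilon>0$, the function $\Psi=V+\epsilon D^2$ satisfies
$$E_\Delta\Psi(\Delta_1)-\Psi(\Delta)\le C-c(\Pi+|D|).\tag{A.2}$$

Put $s_i=\max_l|D(i,l)|$. For each $K$ there is $t(K)$ such that some sequence of $t\le t(K)$ arrivals and assignments cancels all the imbalances of the factors with $s_i\le K$. Indeed, these factors have finitely many configurations, and each can be undone by reversing the assignments that produced it. The sequence has probability at least $\beta^{t(K)}$, for a fixed $\beta>0$.

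Take $0=K_0<K_1<\dots<K_I$, each sufficiently large in terms of the previous one. If $\|\Delta\|>K_I$, then some interval $(K_j,K_{j+1}]$ contains no $s_i$. Cancel the factors with $s_i\le K_j$ as above. At least one factor remains, and all the remaining ones have $s_i\ge K':=K_{j+1}-t(K_j)\ge 2mb$.

Now either $|D|\ge K'/2$, or each remaining factor has a level with imbalance at least $K'/(2m)$ and another with imbalance at most $-K'/(2m)$. In the second case, $u>0$ at the positive levels and $u<0$ at the negative ones, because $\varphi(be_i)<1/2$. Switching one factor at a time gives $\Pi\ge K'/(2m)$. In both cases, (A.2) yields
$$E_\Delta\Psi(\Delta_{t+1})-\Psi(\Delta)\le C(t+1)-c\,\beta^{t(K_j)}K'/(2m)\le-(t+1),$$
provided $K_{j+1}$ is large enough. Foster's criterion applies. ∎

### A.2. Proof of Theorem 4.2

**Step 1. Reduction to a network.** A *network* is a finite directed graph with signs $\epsilon_{\mu\nu}=\pm1$ on its edges. Each node $\nu$ has a positive integer speed $\lambda_\nu$ and a colour $c(\nu)\in\{1,2,3\}$, and the out-neighbours of any node have different colours. The dynamics are
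$$\dot y_\nu\in\lambda_\nu\operatorname{Sgn}\ell_\nu(y),\qquad\ell_\nu(y)=\tfrac12\sum_{\mu\to\nu}\epsilon_{\mu\nu}y_\mu-y_\nu .\tag{A.3}$$

Given (4.1), introduce variables with $\dot y_g\in\operatorname{Sgn}f_g(X)$, where $X=X(y)=\sum_gv_gy_g$. Treat the medians in the formulas for the $f_g$ in their order of evaluation. Replace $\operatorname{med}(a_1,a_2,a_3)$ by the sum $m$ of three new variables, with derivatives in $\lambda\operatorname{Sgn}(a_j-m)$ for $j=1,2,3$. The $a_j$ are now linear forms in earlier variables, and we take $\lambda$ to exceed their largest possible speed by at least $1$.

If $m$ is above the median, then two of the three signs are negative and $\dot m\le-\lambda$. The opposite case is symmetric. Hence the error $|m-\operatorname{med}(a_1,a_2,a_3)|$ decreases at rate at least $1$ while it is positive. After clearing denominators, the enlarged system reads $\dot y_g\in\lambda_g\operatorname{Sgn}(\mathbf Cy)_g$ for an integer matrix $\mathbf C$.

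Let $\mathbf B=\mathbf C+\mathrm{Id}$, and choose $k\ge1$ with $3^k\ge2^{k+1}\sum_h|\mathbf B_{hg}|$ for all $g$. Make each variable $g$ the root of a complete ternary tree of depth $k$, with positive edges directed away from the root. All nodes of this tree have speed $\lambda_g$. Roots have colour $1$, and siblings have different colours. Join $2^{k+1}|\mathbf B_{hg}|$ leaves of tree $g$ to root $h$, with the sign of $\mathbf B_{hg}$, using each leaf at most once.

At a non-root node, $|\ell_\nu|$ decreases at rate at least $1/2$ while it is positive. When all these errors vanish, the leaves of tree $g$ equal $2^{-k}y_g$, and $\ell_h=(\mathbf Cy)_h$ at every root.

Let $\mathcal S$ be the set on which all tree errors and median errors vanish. The errors are Lipschitz, so a solution of (A.3) enters $\mathcal S$ within time $C\operatorname{dist}(y(0),\mathcal S)$ and stays there. From then on, $X(y(t))$ solves (4.1). On $\mathcal S$, every $\ell_\nu$ is a median function of $X(y)$, and positive multiples of all the $f_g$ occur among them. Finally, each $X_0$ equals $X(y)$ for some $y\in\mathcal S$ with $\|y\|\le C\|X_0\|$.

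**Step 2. The population.** Attach four *units* to each node $\nu$: a motor $\mathsf M$, a pump $\mathsf P$ and two feelers $\mathsf F_1,\mathsf F_2$. A unit $\mathsf U$ consists of two strata $\mathsf U^+$ and $\mathsf U^-$. The strata of the motor have weight $\lambda_\nu$, those of the pump have weight $\Lambda'$, and those of the feelers have weight $\Lambda\Lambda'$. The integers $\Lambda,\Lambda'$ are chosen below. Probabilities are the weights divided by their total $R$.

We specify each level by listing its strata. Node $\nu$ contributes the following levels.

| Factor | Levels |
|---|---|
| $1$ | $\{\mathsf U^+,\mathsf U^-\}$ for each unit $\mathsf U$ |
| $1+k$, for $k=1,2$ | $\{\mathsf F_k^+,\mathsf P^-\}$ and $\{\mathsf F_k^-,\mathsf P^+\}$ |
| $4$ | $\{\mathsf P^+,\mathsf M^-\}$ and $\{\mathsf P^-,\mathsf M^+\}$ |
| $4+c(\nu)$ | $\{\mathsf F_1^-,\mathsf F_2^-\}\cup\{\mathsf M_\mu^{\epsilon_{\mu\nu}}:\mu\to\nu\}$, and the same set with all signs reversed |

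In each factor, a unit that has not been mentioned forms a level by itself. Such a level repeats a level of factor 1, so it never decides an assignment. By the condition on colours, each factor is a partition of the strata.

Regard $\mathsf U^\pm$ as a particle at position $[\mathsf U^\pm]=\pm D(\mathsf U^\pm)$. An arrival moves its particle one step, in the direction indicated by the rule with probability $p$. The *anchor* of $\mathsf F_k^\pm$ and of $\mathsf M^\pm$ is $\mathsf P^\mp$. The two levels in the last row of the table have imbalances $E^+$ and $-E^-$, where
$$E^\pm=\sum_{\mu\to\nu}\epsilon_{\mu\nu}[\mathsf M_\mu^{\pm\epsilon_{\mu\nu}}]-[\mathsf F_1^\mp]-[\mathsf F_2^\mp].$$
Call two particles *far* if their distance is at least $b$. A particle far from the other particle of its unit is directed towards it. Otherwise the hierarchical rule acts as follows.

- A feeler particle far from its anchor is directed towards it. Failing that, it is directed up if $E^+,E^-\ge b$ and down if $E^+,E^-\le-b$.
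- A pump particle is directed towards the first far particle among those it anchors, in the order $\mathsf F_1,\mathsf F_2,\mathsf M$.
- A motor particle far from its anchor is directed towards it.

We shall show that the feelers drag the pump to the position where $E^\pm\approx0$, and that the motor follows the pump at an exactly known speed.

Put $\eta=2p-1$. Let $Lf$ be $R$ times the mean increment of $f$, so that $L$ is the generator in which each particle jumps at a rate equal to its weight.

**Step 3. Fluid paths.** We use the fluid method of queueing theory [8]. Take $y\in\mathcal S$ with $X(y)=X_0$. Let $D^\circ$ be the configuration with motor $\nu$ at $y_\nu$, and with its pump and feelers at $y_\nu+\ell_\nu(y)$. Its imbalances are $\pm\ell_\nu(y)$ in factor 4 and zero elsewhere. Hence $\Gamma(X_0)=\mathbf AD^\circ$ is well defined and satisfies (i).

The rule depends on $D$ only through $\mathbf AD$. We may therefore start from a real vector $D_0$ with $\mathbf AD_0=\Delta_0$ and $\|D_0/N-D^\circ\|\le C\sigma$.

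Below we apply $L$ to finitely many Lipschitz functions $f$. The martingales $f(D_n)-f(D_0)-R^{-1}\sum_{j<n}Lf(D_j)$ have bounded increments. By Doob's inequality, with probability at least $1-CN^{-1/4}$ they are all bounded by $N^{3/4}$ for $n\le N^{5/4}$. Call such a sample path *typical*.

A *fluid path* is a locally uniform limit of $D_{\lfloor RNt\rfloor}/N$ along typical paths, as $N\to\infty$. On any interval of fluid time, the limiting increment of $f/N$ equals the length of the interval times the limiting average of $Lf$. Thus bounds on $Lf$ give bounds on fluid derivatives.

**Step 4. The motor.** Let $S$ and $G$ be the sum and the difference of the positions of a motor with weight $\lambda$. For $|G|\ge b$ we have $L|G|=-2\eta\lambda$. On a fluid path, the two positions therefore coincide after time $C\sigma$. Call the common position $y_\nu$.

Set
$$s=\frac{\eta(2b-1)}{1+\eta(2b-1)}<1.$$
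Let $h(G)=-sG^2/(2b-1)$ for $|G|\le b$, and continue $h$ linearly in $|G|$ with slope $-s$.

If $|G|\ge b$, then $LS=0$ and $Lh=2\eta s\lambda$. If $|G|<b$ and both particles are directed up, then
$$L(S+h)=2\eta\lambda-\frac{2s\lambda}{2b-1}=2\eta s\lambda .$$
The function $S+h$ increases with each position, because $s<1$. So $L(S+h)\le2\eta s\lambda$ in every state. The symmetric statements hold for $-S+h$. Since $G$ vanishes on the fluid path,
$$|\dot y_\nu|\le\eta s\lambda_\nu.\tag{A.4}$$
Moreover, $\dot y_\nu=\eta s\lambda_\nu$ while both pump particles are above $y_\nu$, and $\dot y_\nu=-\eta s\lambda_\nu$ while both are below.

**Step 5. The feelers stay with the pump.** In Steps 5 and 6, divide all rates by $\Lambda'$. Let $\alpha,\alpha'$ be the positions of a pump, and let $a_k,a_k'$ be the displacements of the particles of $\mathsf F_k$ from these anchors. Put
$$\gamma=\alpha-\alpha',\qquad G_k=a_k-a_k'+\gamma,\qquad S_k=a_k+a_k',\qquad\omega=(\gamma,a_1,a_1',a_2,a_2').$$
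On functions of these positions, $L=\Lambda Q+L_0$, where $Q$ moves the feelers and $L_0$ moves the pump, both at unit rates.

Let $W_k=|S_k|+\eta|G_k|/2$, and suppose that $|S_k|\ge|\gamma|+3b$. If $|G_k|\ge b$, then $QW_k=-\eta^2$. If $|G_k|<b$, both particles are far from their anchors on the same side, so $QW_k\le-2\eta+\eta\le-\eta^2$. It follows that, in every state,
$$QW_k^2\le-2\eta^2W_k+C(1+|\gamma|+|G_k|).$$
We also have
$$QG_k^2\le C-4\eta|G_k|,\qquad L_0\gamma^2\le C-4\eta|\gamma|,\qquad L_0W_k^2\le4W_k+2,\qquad L_0G_k^2=Q\gamma^2=0 .$$
Let $\Psi=\sum_k(W_k^2+KG_k^2)+K\Lambda\gamma^2$, with $K$ large. For all $\Lambda\ge4/\eta^2$, we obtain
$$L\Psi\le\Lambda(C_2-c_2\|\omega\|),$$
where $K,C_2,c_2$ depend only on $b$ and $p$.

For $r>0$, the function $V_r=(\Psi+r^2)^{1/2}$ is Lipschitz, and concavity gives $LV_r\le L\Psi/(2V_r)$. In particular, $LV_1\le-c$ when $\|\omega\|$ is large. On a fluid path, the pump and its feelers therefore share a position $z_\nu$ after time $C\sigma$.

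Given $J$ and $\Lambda$, choose $r$ so large that $r\|\omega\|/V_r\ge J/2$ whenever $\|\omega\|>J$. Then
$$\frac{2r}{\Lambda}LV_r\le C_2-\frac{c_2J}2\mathbf 1\{\|\omega\|>J\}.$$
Also, $L|\gamma|\le2\cdot\mathbf 1\{|\gamma|<b\}-2\eta\mathbf 1\{|\gamma|\ge b\}$. After time $C\sigma$, the averages of $LV_r$ and $L|\gamma|$ over any fluid interval tend to zero. Hence, asymptotically, the fractions of steps in that interval satisfy
$$\operatorname{freq}\{\|\omega\|>J\}\le\frac{2C_2}{c_2J},\qquad\operatorname{freq}\{|\gamma|<b\}\ge\frac\eta2 .\tag{A.5}$$

**Step 6. The feelers drag the pump.** Let $Q^\circ$ be the form that $Q$ takes when $E^+,E^-\ge b$. For fixed $\gamma$, it moves the two feelers independently. When $|G_k|<b$, a displacement is directed down if it is at least $b$, and up otherwise. Each feeler is then an irreducible continuous-time chain on $\mathbb Z^2$. It is positive recurrent by the bounds on $QW_k^2$ and $QG_k^2$.

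The map $(a_k,a_k')\mapsto(2b-1-a_k',\,2b-1-a_k)$ preserves the transition rates. So the stationary probabilities $\varpi,\varpi'$ of $\{a_k\ge b\}$ and $\{a_k'\ge b\}$ satisfy $\varpi+\varpi'=1$. Let $\varrho,\varrho'>0$ be the stationary probabilities of $\{|a_k|<b\}$ and $\{|a'_k|<b\}$.

If $|\gamma|<b$, the particle $\alpha$ is directed up on the event $U=\{a_1\ge b\}\cup\{|a_1|<b,\ a_2\ge b\}$. Define $U'$ similarly for $\alpha'$. Whatever the motor does,
$$L(\alpha+\alpha')\ge g(\omega):=2\eta\,\mathbf 1\{|\gamma|<b\}(\mathbf 1_U+\mathbf 1_{U'}-1).$$
For $|\gamma|<b$, the stationary mean of $g$ is $2\eta(\varpi\varrho+\varpi'\varrho')>0$. There are finitely many such $\gamma$, so these means are at least $2c_0$ for some $c_0\in(0,1]$.

Choose $J$ with $6C_2/(c_2J)\le c_0\eta/8$. By convergence to stationarity, there is $\tau$ such that
$$e^{\tau Q^\circ}g\ge c_0\mathbf 1\{|\gamma|<b\}-3\cdot\mathbf 1\{\|\omega\|>J\}.$$
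Next choose $\Lambda\ge4/\eta^2$ with $8\tau/\Lambda\le c_0\eta/8$. The function $H=\int_0^\tau e^{tQ^\circ}g\,dt$ satisfies $|H|\le2\tau$ and $Q^\circ H=e^{\tau Q^\circ}g-g$. Thus, when $E^+,E^-\ge b$,
$$L(\alpha+\alpha'+H/\Lambda)\ge e^{\tau Q^\circ}g-8\tau/\Lambda .$$
By (A.5), the right side has asymptotic average at least $c_0\eta/4$.

Restore the original rates and put $\theta=c_0\eta/8$. On a fluid path, $E^+$ and $E^-$ have the common value $E_\nu=\sum_{\mu\to\nu}\epsilon_{\mu\nu}y_\mu-2z_\nu$. We have proved that $\dot z_\nu\ge\theta\Lambda'$ while $E_\nu>0$. By symmetry, $\dot z_\nu\le-\theta\Lambda'$ while $E_\nu<0$.

**Step 7. Conclusion.** Take $\Lambda'=\lceil1/\theta\rceil(1+\sum_\nu\lambda_\nu)$. The integers $\Lambda$ and $\lceil1/\theta\rceil$ depend only on $(b,p)$, so the population is computable from (4.1).

By (A.4) and Step 6, each $E_\nu$ vanishes after time $C\sigma$. Then $z_\nu-y_\nu=\ell_\nu(y)$, and by Step 4 the path $y(t/(\eta s))$ solves (A.3). By Step 1, it lies in $\mathcal S$ after a further time $C\sigma$. Up to that moment, all positions have moved by at most $C\sigma$.

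Thus every fluid path satisfies the conclusion of (ii) with $\varepsilon=0$, with $a=R/(\eta s)$ and suitable $C_0,C_1$. If that conclusion failed on typical paths with $N\to\infty$, we could pass to a subsequence along which $X_0$, $\sigma$ and the rescaled paths converge. The limit would be a fluid path violating it. ∎

### A.3. Proof of Lemma 4.1

The recursive restarts below are Hooper's idea [17], arranged with an exchange of directions as in [6]. The coding of stacks follows [27], and its use for global stability follows [3]. Setting mortality against periodicity parallels the treatment of tilings in [14].

**A stack machine.** Consider a machine with finite control and five stacks, each holding an infinite word. In one step it reads its control state and the five top symbols. It then changes state and pushes, pops or leaves each stack. Four stacks $S,S',C_1,C_2$ use the symbols $\bullet$ and $\#$. The counters of $\mathcal M$ are the numbers of $\bullet$'s on top of $C_1$ and $C_2$. The machine executes the following procedure, called Run.

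1. Push $\#$ on $S',C_1,C_2$. Set a local variable to the initial state of $\mathcal M$.
2. While $S$ shows $\bullet$: pop it, execute one instruction of $\mathcal M$, call Run, and push $\bullet$ on $S'$.
3. While $S'$ shows $\bullet$: pop it, pop each of $C_1,C_2$ that shows $\bullet$, call Run, and push $\bullet$ on $S$.
4. Pop $S',C_1,C_2$ and return.

At every call and every return, $S$ and $S'$ exchange names by means of one bit of the control. The fifth stack saves the local variable and the calling line. If an instruction of $\mathcal M$ accepts or rejects, the whole machine halts with that answer. It also rejects on reading a meaningless symbol or control state. Its initial configuration is a call of Run with $S=\bullet\bullet\cdots$ and constant words on the other stacks.

*Claim. If $\mathcal M$ halts, then the stack machine halts within a bounded number of steps from every configuration. From its initial configuration it gives the answer of $\mathcal M$.*

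Let $\mathcal M$ halt at its $\tau$th instruction. The *size* of a call is the number of $\bullet$'s on top of its $S$ when it starts. By induction, a call of size $k<\tau$ makes calls of sizes $0,\dots,k-1$ and then $k-1,\dots,0$, and returns with all stacks restored. A call of size at least $\tau$ executes $\tau$ instructions and gives the answer of $\mathcal M$. In both cases the time taken is bounded in terms of $\tau$. This proves the second assertion.

From an arbitrary configuration, it remains to consider the calls already in progress. The successive calls made by one of them have sizes that rise by one in line 2 and fall by one in line 3. So, within a bounded time, it halts, returns, or makes a call of size at least $\tau$.

If such a call resumes with $k$ symbols $\bullet$ on top of its $S'$, it can return only with at least $k+1$ on top of its $S$. That stack becomes the $S'$ of its caller. After $\tau+2$ such returns, the next call therefore has size at least $\tau$. This proves the claim.

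Now modify the machine so that acceptance is followed by a *restart*, which restores the initial configuration in one step. If $\mathcal M$ rejects, all runs still have bounded length, since each contains at most one restart. If $\mathcal M$ accepts, the run from the initial configuration is periodic.

**Coding.** Number the symbols and the control states within $\{0,\dots,n_0-1\}$, and set $\beta=4n_0+1$. Put
$$I_j=\Big[\frac{4j+2}\beta,\frac{4j+3}\beta\Big]\subset J_j=\Big[\frac{4j+1}\beta,\frac{4j+4}\beta\Big]\subset(0,1).$$
The intervals $J_j$ are disjoint. Code a word $j_1j_2\cdots$ by $\sum_n(4j_n+2)\beta^{-n}$, which is interior to $I_{j_1}$. Code control state $j$ by the midpoint of $I_j$. A configuration becomes a point $s\in(0,1)^6$, and the initial configuration has a rational code $s^*$. Pushing $j$ is the map $t\mapsto(t+4j+2)/\beta$, and popping $j$ is its inverse.

Each reading $\iota$ on which the machine does not stop defines a *box* $\mathcal B_\iota$, which is a product of intervals $J_j$, and a *core*, which is the product of the corresponding $I_j$. Its step is an affine map $T_\iota$, constant in the case of a restart.

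Define $f$ coordinatewise by truncating $\max_\iota\{T_\iota(s)-K\operatorname{dist}(s,\mathcal B_\iota)\}$ to $[0,1]$. The boxes are at distance at least $1/\beta$ from one another. So, for a computable $K$, the map $f$ equals the truncation of $T_\iota$ on $\mathcal B_\iota$. Let
$$\chi(s)=\big(1-\beta\operatorname{dist}(s,\text{cores})\big)^+.$$
This function equals $1$ on the cores and $0$ outside the boxes.

Suppose that $s,f(s),\dots,f^k(s)$ all lie in boxes. Then the machine has a run of $k$ steps. Indeed, no truncation has occurred, a pushed symbol is read correctly whenever it is on top, and popping it restores the previous coordinate. The readings are therefore those of a run whose initial stacks hold the symbols found at their first uncovering.

For $\xi=(e,a,s)\in\Xi$, define
$$\psi(\xi)=\min\{\chi(s),2a^+\},\qquad F(\xi)=\big(\min\{1,2\psi\},\ (2\psi-1)^+,\ f(s)\big),\qquad\xi^*=(1,1,s^*).$$
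This map is piecewise affine. If $\psi\ge1/2$, then $\kappa=6/5$ and $\Phi=F$. If $\psi\le1/2$, then the $a$-coordinate of $\Phi$ is $0$.

For (i), suppose that $\psi(\Phi^k(\xi))>0$. Then $\psi>1/2$ at all earlier iterates, so the $s$-coordinates form an orbit of $f$ inside the boxes. This bounds $k$. Beyond that bound, $\psi=0$ and $\kappa=4/5$.

For (ii), $\kappa(\xi_k)<6/5$ gives $\psi(\xi_k)<1/2$. By induction, $\psi(\xi_j)<2\varepsilon$ for all $j>k$, and so $\kappa(\xi_j)\le(4+8\varepsilon)/5\le0.85$. Finally, the exact orbit of $\xi^*$ is periodic, and $\psi=1$ near each of its points. Near the last point of the period, $\Phi$ is identically $\xi^*$. By continuity, for small $\varepsilon$ an $\varepsilon$-orbit starting within $\varepsilon$ of $\xi^*$ has $\psi=1$ for one period and then lies within $\varepsilon$ of $\xi^*$ again. ∎

### A.4. Proof of Lemma 4.2

We use two registers updated in turn by a clock, as in [5]. Between updates they are held by the play mechanism of hysteresis theory [21].

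In the formulas for $F$, make the following replacements:

- each coordinate $\xi_i$ by $\operatorname{med}(-5v,y_i,5v)$;
- each constant term $t$ by $tv$;
- each maximum of two terms by their median with $Mv$, and each minimum by their median with $-Mv$, where $M$ bounds all intermediate values on $\Xi$.

This gives a vector $m(v,y)$ of median functions. It satisfies $\|m\|\le|v|$, and $m(v,y)=vF(y/v)$ whenever $y/v\in\Xi$. Let $m_i'(u,x)=\operatorname{med}(-2u,-6x_i/5,2u)$. Compute an integer Lipschitz constant $\ell\ge1$ for $m$, and set $K=100\ell$.

Write $\mathcal P(t,w)=\operatorname{Sgn}(t+w)+\operatorname{Sgn}(t-w)$. This equals $0$ when $|t|<|w|$, and $2\operatorname{sgn}t$ when $|t|>|w|$. The relay system is
$$\begin{aligned}\dot u&\in-\operatorname{Sgn}v-\tfrac19\operatorname{Sgn}u-\tfrac29\mathcal P(x_1,2v),&\qquad\dot x_i&\in2K\,\mathcal P(m_i-x_i,Ku),\\ \dot v&\in\operatorname{Sgn}u,&\dot y_i&\in2K\,\mathcal P(m_i'-y_i,Kv).\end{aligned}$$
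Its functions have no common zero except the origin.

**The clock.** Put $r=|u|+|v|$. Away from $r=0$, the point $(u,v)$ rotates and crosses the axes transversally. In each quadrant, $|v|$ changes at rate $1$, and $|u|$ changes in the opposite direction at a rate in $[4/9,14/9]$. A quarter-turn therefore lasts at most $9r/4$, and during it $r$ varies by a factor of at most $9/4$.

**Bounds on the registers.** Within time $C\|X(0)\|$, the inequalities
$$\|x\|\le|v|+K|u|,\qquad\|y\|\le2|u|+K|v|\tag{A.6}$$
become true and remain so. Indeed, a coordinate violating them moves towards $0$ at speed $4K$, which exceeds the speed of its bound by at least $K$.

Under (A.6), $\|x\|\le r$ when $u=0$, and $\|y\|\le2r$ when $v=0$. Between these times, each coordinate can move only towards its target $m_i$ or $m_i'$, which has modulus at most $2r$. After two crossings of the axes, we consequently have
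$$\|x\|,\|y\|\le12r\tag{A.7}$$
forever, and $\|y\|\le9r/2$ at all later zeros of $u$. For a solution starting at $\Sigma(\xi)$, (A.6) holds from the start. So does (A.7), with $45/4$ in place of $12$.

**Updating.** Assume (A.7). Then $x$ is at rest outside the window $\{K|u|\le14r\}$, and $y$ is at rest outside the window $\{K|v|\le14r\}$. These windows are disjoint time intervals around the zeros of $u$ and of $v$.

During an $x$-window, $m$ has speed at most $\ell$. The inequality $|m_i-x_i|\le K|u|$ holds on entry, and it persists because $4K>\ell+14K/9$. Hence $x=m$ at the time $t_0$ when $u=0$. During the rest of the window,
$$|m_i(t)-x_i(t_0)|\le\ell(t-t_0)<K|u(t)|,$$
so $x_i$ cannot move away from $x_i(t_0)$. Thus $x$ takes the value $m$ at each zero of $u$ and keeps it until its next window. In the same way, $y$ takes the value $m'$ at each zero of $v$ and keeps it.

For (i), wait until (A.6) holds. If $r=0$, then $X=0$. Otherwise, after a bounded number of quarter-turns, we have $u=0$, $x=m(v,y)$ and $\|y\|\le5|v|$. Then $X=v\Sigma(y/v)$.

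For (ii), let $e=F_1(\xi)$. Until the next zero of $u$, we have $v=1-t$. As long as $x=F(\xi)$,
$$\frac{d|u|}{dt}=\operatorname{sgn}v-\frac19+\frac49\mathbf 1\{2|v|<e\}.\tag{A.8}$$
This gives $|u|\ge2/9$ and $|v|\le3/5$ for $1\le t\le8/5$, so the next $x$-window has not opened by time $8/5$. After that time, $|x_1|\le\max\{1,|v|\}<2|v|$, so (A.8) remains valid.

The next zero of $u$ therefore occurs when $8/9+4e/9=10|v|/9$, that is, at $v=-\kappa(\xi)$. At $t=1$ we had $|u|\ge8/9$, so $y$ took the value $-6F(\xi)/5$. Hence $y/v=\Phi(\xi)$ at the next zero of $u$, and (ii) follows.

For (iii), take solutions whose starting points converge to some $\Sigma(\xi)$. A subsequence converges uniformly on $[0,3]$ to a solution from $\Sigma(\xi)$. The limit satisfies (A.7) strictly, and it has $r\ge(4/9)^2$ during its first half-turn. So the approximating solutions eventually satisfy (A.7), and they cross $u=0$ near time $1+\kappa(\xi)$ with $x=m(v,y)$. Their crossing points converge to the point in (ii). Compactness of $\Xi$ and continuity of $F$ make $\delta$ uniform in $\xi$. ∎

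### A.5. Proof of Theorem 4.1

Apply Lemma 4.1, Lemma 4.2 and Theorem 4.2 in turn. This computes a population from $\mathcal M$.

**Suppose that $\mathcal M$ rejects.** By Lemma 4.2(i) and (ii), a solution that has not reached $0$ passes through points $\rho_k\Sigma(\Phi^k(\xi))$, and the $k$th passage takes time at most $3|\rho_k|$. By Lemma 4.1(i), $\sum_k|\rho_k|\le C\|X(0)\|$. So every solution reaches $0$ within time $C\|X(0)\|$. It cannot leave $0$, as one sees by applying this bound just after a supposed departure.

Use Theorem 4.2 with $X_0=0$, $N=\|\Delta_0\|$, $\varepsilon=1/4$ and a sufficiently large fixed $T$. The increments of $\Delta_n$ are bounded. Hence, for $n=\lfloor N(C_0+aT)\rfloor$ and large $N$,
$$E\|\Delta_n\|\le N/4+CN^{3/4}\le N/2 .$$
Foster's criterion with $\Psi=\|\cdot\|$ proves stability.

**Suppose that $\mathcal M$ accepts.** We follow the chain across geometric scales, in the spirit of [22]. Let $(i,l)$ be a level whose component of $\Gamma$ is a positive multiple of $v$. It suffices to prove that the shift-invariant event
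$$\mathcal E=\Big\{\liminf\frac{\|\Delta_n\|}n>0,\quad\liminf\frac{D_n(i,l)}n<0<\limsup\frac{D_n(i,l)}n\Big\}$$
has probability one.

Take $\varepsilon$ from Lemma 4.1(ii), and the corresponding $\delta$ from Lemma 4.2(iii). Fix a sufficiently small $\delta_1$ with $(C_1+1)\delta_1\le\delta$. Say that $\Delta$ is *near* $(\rho,\xi)$ if $\|\Delta-\rho\Gamma(\Sigma(\xi))\|\le\delta_1|\rho|$.

From such a state, with $|\rho|\ge N_0$ and $N_0$ large, apply Theorem 4.2 with $N=|\rho|$, $X_0=\operatorname{sgn}(\rho)\Sigma(\xi)$ and accuracy $\delta_1/2$. With probability at least $1-C|\rho|^{-1/4}$, the chain reaches within $C|\rho|$ steps a state near some $(\rho',\xi')$ satisfying
$$|\rho'/\rho+\kappa(\xi)|<\varepsilon,\qquad\|\xi'-\Phi(\xi)\|<\varepsilon,$$
and its norm stays above $c|\rho|$ in the meantime.

Repeat this step, using the strong Markov property, until it fails or $|\rho|<N_0$. The points $\xi_k$ form an $\varepsilon$-orbit. By Lemma 4.1(ii), $|\rho_k|$ first grows by factors of at least $1.1$. If this growth ever ends, then after one further step $|\rho_k|$ shrinks by factors of at most $0.9$. Hence $\sum_k|\rho_k|^{-1/4}\le CN_0^{-1/4}$ on every path. For large $N_0$, the probability of ever failing is at most $1/4$.

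If the repetition never stops, then $\rho_k$ grows geometrically with alternating signs, and stage $k$ ends within $C|\rho_k|$ steps of the start. So $\mathcal E$ occurs. We conclude that from a state near $(\rho,\xi)$ with $|\rho|\ge N_0$, with probability at least $3/4$, either $\mathcal E$ occurs or the chain visits a fixed finite set. When $\xi=\xi^*$ the growth never ends, and $\mathcal E$ itself has probability at least $3/4$. States near $(\rho,\xi^*)$ exist for all large $\rho$, because the state space is a lattice spanning the range of $\mathbf A$.

Now start from an arbitrary state of large norm $N$. Apply Theorem 4.2 with $X_0=0$ and sufficient accuracy, together with Lemma 4.2(i). With probability at least $1-CN^{-1/4}$, the chain reaches either a state of norm at most $N/2$, or a state near some $(\rho,\xi)$ with $|\rho|\ge cN$. Repeat this step in the first case. The failure probabilities are bounded by a geometric series, whose sum is at most $1/4$ if we stop on entering a sufficiently large finite set.

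Thus, from every state, with probability at least $1/2$, either $\mathcal E$ occurs or the chain visits a fixed finite set. By irreducibility, $\Pr_\Delta(\mathcal E)$ is bounded away from zero on that set. Hence $\inf_\Delta\Pr_\Delta(\mathcal E)>0$. By Lévy's zero–one law, $\Pr_{\Delta_n}(\mathcal E)\to\mathbf 1_{\mathcal E}$ a.s., and so $\Pr(\mathcal E)=1$. ∎
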